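# Limits of Random-Weight Client Selection for FedProx over Unreliable Uplinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—For federated learning with packet errors, Zheng *et al.* select $K$ clients by adding a deterministic score to the random weight $\mathrm{rand}^{1/p_k}$, where $p_k$ is the data share of client $k$. The score is faded out during training in order to remove bias. We study the limits of this rule when local problems are solved exactly and the resource constraints do not restrict the selected set. A rule is called safe if Federated Proximal (FedProx) retains its one-round descent guarantee on all smooth, possibly non-convex, $B$-dissimilar losses. First, the random weights alone are biased. Over all populations with $K\max_kp_k\le1$, where unbiased selection is possible, their worst-case $\chi^2$ bias is $e^{-2}(1-c_0/K+o(1/K))$ with an explicit $c_0>0$. For fixed $B$ and all large $K$, they are therefore safe on all such populations if and only if $B^2\le1+e^2$. Above this threshold, FedProx can diverge for every proximal parameter. Second, suppose that $B^2\ge2$, that there is no tie at the $K$-th score, and that an explicit index of score clustering is bounded. Then every safe mixture of score and random weight raises the delivery rate per resource block by only $O(\sqrt\beta\log(e/\beta))$, where $\beta=K\max_kp_k$. In a uniformly populated cell, this is a vanishing fraction of the best safe gain as $\beta\to0$.**

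***Index Terms*—Federated learning, client selection, packet error rate, sampling without replacement, lower bounds**

## I. Introduction

In wireless federated learning (FL), only a few clients can upload a model in each round, and some uploads are lost. A scheduler can receive more packets by favoring strong channels, but doing so changes the objective that is being minimized. Zheng, Zhu, Hu, Zhang, and Schmeink [1] address this conflict for Federated Proximal (FedProx) [2]. They correct for packet errors by inverse-probability weighting, following [3], and give a one-round descent inequality under $B$-local dissimilarity. Their scheduler ranks clients by a weighted sum of a channel-aware score and a random weight. Once every client has been heard, only the random weight remains, and this final phase is regarded as unbiased.

The descent inequality of [1] covers neither phase of this scheduler. Its proof requires client $k$ to occupy $Kp_k$ resource blocks on average [1, eq. (28)], as happens under sampling with replacement. The random weights are those of Efraimidis and Spirakis [4], which produce successive sampling without replacement.

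It is well known that successive sampling does not give inclusion probabilities proportional to the weights [5], [6]. Rosén [7] obtained asymptotic approximations of the form $1-e^{-tp_k}$. Kochar and Korwar [8] proved that the normalized inclusion probabilities are majorized by the weights. Yu [9] refined this ordering and bounded the Kullback–Leibler bias by that of rejective sampling. Ben-Hamou, Peres, and Salez [10] gave stochastic comparisons and concentration bounds for sample sums. To our knowledge, the largest possible bias, uniformly over populations, has not been determined.

In the FL literature, the effect of reweighting clients was bounded through a $\chi^2$ divergence in [11], and the trade-off between speed and bias of loss-based selection was studied in [12]. The recent work [13] considers a different trade-off for randomized top-$K$ selection, between utility and sensitivity to the scores. These works do not determine what the additive rule of [1] can achieve.

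We answer both questions for exact local solutions and non-binding resource constraints. The contributions are the following.

- For each fixed $\beta\in(0,1]$, we find the worst-case $\chi^2$ bias of successive sampling under $K\max_kp_k\le\beta$, up to $O(1/K)$. For $\beta=1$ the limit is $e^{-2}$, and we also find the $1/K$ term.
- We deduce a sharp threshold $B^2=1+e^2\approx8.39$ for the final phase, for large $K$ and worst-case shares with $K\max_kp_k\le1$. In comparison, the error-free guarantee for sampling with replacement in [1], [2] extends to $B^2<K/2$.
- We bound the effect of the score uniformly over the mixing weight. Unless the scores are tied or strongly clustered near the top, any substantial change in the selection concentrates on the $K$ best-scoring clients. When their data share is small, this destroys the one-round descent guarantee.

Section II gives the model, and Section III reduces the descent guarantee to a condition on inclusion probabilities. Section IV contains the main results. Section V evaluates two examples, and Section VI concludes.

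## II. System Description

### A. System Model

There are $N$ clients with data shares $p_k>0$, $\sum_kp_k=1$, and local losses $F_k$. The global loss is $f=\sum_kp_kF_k$. In each round, the server selects a random set $S$ of $K\le N$ distinct clients and broadcasts the model $w$. Each selected client computes
$$w_k=\arg\min_z\Big\{F_k(z)+\frac\mu2\|z-w\|^2\Big\}.$$
Let $Z_k\in\{0,1\}$ indicate that its packet is decoded, with $\mathbb E[Z_k\mid S]=1-q_k$ and $q_k\le q_{\max}<1$. As in [1, eq. (8)], the next model is
$$w^+=w+\frac1K\sum_{k\in S}\frac{Z_k}{1-q_k}(w_k-w).\tag{1}$$

### B. Selection with Random Weights

Let $\Lambda_k=U_k^{1/p_k}$, where the $U_k$ are independent and uniform on $(0,1)$. Let $d_k$ be a score fixed before these weights are drawn. In [1], $d_k=\eta_k(1-q_k)$, where $\eta_k$ measures the importance of the client's data. When the constraints [1, eqs. (18d)–(18f)] allow every set of $K$ clients to transmit at full power, the selection problem of [1] has the solution
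$$S=\{\text{the }K\text{ clients with the largest }\delta d_k+\Lambda_k\}.\tag{2}$$
The mixing weight in [1] is $\delta=\varphi/(1-\varphi)$, where
$$\varphi=\frac{1-e^{-M(N-\xi)/N}}{1-e^{-M}},\tag{3}$$
$M>0$ is a parameter, and $\xi$ is the number of clients heard so far. We allow any $\delta\ge0$.

We call $\delta=0$ the *final phase*. In this phase, $S$ has the law of $K$ successive draws, each proportional to $p_k$ among the clients not yet drawn [4].

## III. Convergence Analysis and Problem Formulation

**Assumption 1.** *(Regularity) Every $\nabla F_k$ is $L$-Lipschitz.*

**Assumption 2.** *(Dissimilarity) For a given $B>1$ and all $w$, $\sum_kp_k\|\nabla F_k(w)\|^2\le B^2\|\nabla f(w)\|^2$.*

**Definition 1.** *(Safe selection) A law of $S$ is $B$-safe if there are $\mu>L$ and $\rho>0$ such that*
$$\mathbb Ef(w^+)\le f(w)-\rho\|\nabla f(w)\|^2\tag{4}$$
*for all $w$ and all losses satisfying Assumptions 1 and 2.*

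Inequality (4) is the conclusion of [1, Lemma 1]. For a given law of $S$, write
$$\pi_k=\mathbb P(k\in S),\qquad\nu_k=\frac{\pi_k}K,\qquad r_k=\frac{\nu_k}{p_k},\qquad\chi^2=\sum_kp_k(r_k-1)^2.$$
For a set $A$ of clients, let $p(A)=\sum_{k\in A}p_k$, and define $\nu(A)$ likewise. The Cauchy–Schwarz inequality gives
$$(\nu(A)-p(A))^2\le\chi^2\,p(A)(1-p(A)).\tag{5}$$

The next lemma shows that $\chi^2$ decides safety. Its sufficiency part uses the same Cauchy–Schwarz step as [11].

**Lemma 1.** *A law is $B$-safe if and only if $(B^2-1)\chi^2<1$. If $(B^2-1)\chi^2>1$, there are one-dimensional quadratic losses satisfying Assumptions 1 and 2, with $f$ strongly convex, for which i.i.d. rounds started at $w^{(0)}\ne0$ behave as follows:*

1. *$\mathbb Ef(w^{(t)})$ grows exponentially for every $\mu$ for which the local problems are strongly convex.*
2. *$f(w^{(t)})\to\infty$ almost surely for every sufficiently large $\mu$.*

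*Proof.* Put $\kappa=\chi\sqrt{B^2-1}$. First let $\kappa<1$ and $\mu\ge2L$. The optimality condition $w_k-w=-\nabla F_k(w_k)/\mu$ implies
$$\|w_k-w\|\le\frac2\mu\|\nabla F_k(w)\|,\qquad\Big\|w_k-w+\frac{\nabla F_k(w)}\mu\Big\|\le\frac{2L}{\mu^2}\|\nabla F_k(w)\|.$$
By Cauchy–Schwarz,
$$\Big\|\sum_k\nu_k\nabla F_k-\nabla f\Big\|=\Big\|\sum_kp_k(r_k-1)(\nabla F_k-\nabla f)\Big\|\le\kappa\|\nabla f\|.$$
From (1) and the convexity of the squared norm,
$$\mathbb E[w^+-w]=\sum_k\nu_k(w_k-w),\qquad\mathbb E\|w^+-w\|^2\le\frac{\sum_k\nu_k\|w_k-w\|^2}{1-q_{\max}}.$$
Inserting these bounds into the smoothness inequality for $f$ gives (4) with
$$\rho=\frac{1-\kappa}\mu-\frac{4LB^2\max_kr_k}{\mu^2(1-q_{\max})},$$
which is positive for large $\mu$.

Now let $\kappa\ge1$. Take $F_k(w)=a_kw^2/2$ with
$$a_k=c\Big(1-\sqrt{B^2-1}\,\frac{r_k-1}\chi\Big),$$
where $c>0$ is small enough that $|a_k|\le L$. Then
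$$\sum_kp_ka_k=c,\qquad\sum_kp_ka_k^2=c^2B^2,\qquad\sum_k\nu_ka_k=c(1-\kappa),$$
so both assumptions hold. The update is $w^+=Yw$ for a random multiplier $Y$ with
$$\mathbb EY=\sum_k\nu_k\frac\mu{\mu+a_k}\ge1+\frac{c(\kappa-1)}\mu.$$
Thus $\mathbb Ef(w^+)\ge(\mathbb EY)^2f(w)\ge f(w)$, which rules out (4). For $\kappa>1$, iteration gives statement 1. Since $|Y-1|=O(1/\mu)$ uniformly, $\mathbb E\log Y\ge c(\kappa-1)/\mu-O(\mu^{-2})>0$ for large $\mu$. The strong law of large numbers gives statement 2. □

It remains to find how large $\chi^2$ can be when $\delta=0$, and what can be gained from $\delta>0$ while $(B^2-1)\chi^2<1$.

## IV. Limits of the Random Weight Mechanism

### A. Sharp Bias of the Final Phase

An unbiased law, meaning one with $\nu=p$, exists if and only if $K\max_kp_k\le1$. Indeed, systematic sampling [14] realizes any $\pi\in[0,1]^N$ with $\sum_k\pi_k=K$. It partitions $[0,K)$ into intervals of lengths $\pi_k$ and selects those containing one of $U,U+1,\dots,U+K-1$, for a single uniform $U\in[0,1)$.

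For $\beta\in(0,1]$, let $\chi_K^2(\beta)$ be the supremum of $\chi^2$ in the final phase, over all $N$ and all shares with $K\max_kp_k\le\beta$. Define
$$h(\beta)=\frac1{\beta^2}\max_{s\ge\beta}\,(s-\beta)(\beta-1+e^{-s}).\tag{6}$$
This quantity is positive. For $\beta=1$, the unique maximizer is $s=2$, and $h(1)=e^{-2}$.

**Theorem 1.** *(Worst-case bias) For each $\beta\in(0,1]$, there is a constant $C_\beta$ such that, for all $K$,*
$$|\chi_K^2(\beta)-h(\beta)|\le C_\beta/K.\tag{7}$$
*Moreover, as $K\to\infty$,*
$$\chi_K^2(1)=e^{-2}\Big(1-\frac{c_0+o(1)}K\Big),\qquad c_0=\frac{(1+e^2)(1-3e^{-2})}8\approx0.623.\tag{8}$$

The proof is in the Appendix. For $\beta=1$, an asymptotically worst population places a fraction $e^2/(1+e^2)\approx0.88$ of the data on clients of share $1/K$, and spreads the rest over many small clients. Rosén's approximation [7] predicts the leading term for this population. The main work is to control all populations at once, with no bound on $N$ or on the ratios between shares.

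**Corollary 1.** *(Threshold) Fix $B>1$. The following holds for all sufficiently large $K$.*

1. *If $B^2\le1+e^2$, the final phase is $B$-safe for all shares with $K\max_kp_k\le1$.*
2. *If $B^2>1+e^2$, there are shares with $K\max_kp_k\le1$ and losses satisfying Assumptions 1 and 2 on which the final phase diverges as in Lemma 1.*

*Proof.* By (8), $\chi_K^2(1)$ tends to $e^{-2}$ and is eventually strictly smaller. Apply Lemma 1. □

**Remark 1.** The divergence occurs even without packet errors. In that case, the constant $\rho$ in [1, eq. (10)] is positive for exact local solutions, $K>2B^2$, and large $\mu$. Hence that condition does not ensure convergence once sampling with replacement is replaced by the random weights. Systematic sampling removes the problem, since it has $\chi^2=0$.

**Remark 2.** For general $\beta$, the limiting threshold is $B^2=1+1/h(\beta)$. Substituting $s=\beta+\beta^2z$ in (6) gives $h(\beta)\sim\beta^2\max_zz(1/2-z)=\beta^2/16$ as $\beta\to0$. The threshold on $B$ is then asymptotic to $4/\beta$.

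**Remark 3.** The divergent example has some concave local losses, which [1] permits. With convex losses, the bias appears as an error floor. For $\chi>0$, take $F_k(w)=\frac12(w-G(r_k-1)/\chi)^2$, whose gradients have variance $G^2$ under $p$. Then $\nabla f(w)=w$ and $\mathbb Ew^{(t)}\to G\chi$ for every $\mu>0$. Thus $\liminf_t\mathbb E|\nabla f(w^{(t)})|^2\ge\chi^2G^2$.

### B. Effect of the Deterministic Score

Let $d_*$ be the $K$-th largest score and $d_{\min}$ the smallest. Define
$$T=\{k:d_k\ge d_*\},\qquad H=\sum_{l\notin T}p_l\log\frac{d_*-d_{\min}}{d_*-d_l}.\tag{9}$$
Neither $T$ nor $H$ depends on $\delta$. The index $H$ measures how tightly the scores cluster just below $d_*$. For equal shares and equally spaced scores, with $n=N-K$,
$$H=\frac1N\log\frac{n^n}{n!}\le\frac nN<1.\tag{10}$$

Let $S_0$ be the set that the same random weights select when $\delta=0$. Write $\mathrm{TV}(\nu,p)=\sum_k(\nu_k-p_k)_+$ and $\log_+x=\max\{\log x,0\}$.

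**Theorem 2.** *(Concentration on the top scores) Consider rule (2) with any $\delta>0$ and any scores with $d_{\min}<d_*$. Put $\beta=K\max_kp_k$, $g=\delta(d_*-d_{\min})$, and $\zeta=\nu(T)$. Then*
$$\mathbb E|S\setminus T|\le H+\log_+(1/g),\tag{11}$$
$$\mathbb E|S\setminus(S_0\cup T)|\le H,\tag{12}$$
$$\mathrm{TV}(\nu,p)\le\frac\beta2+\zeta+\min\Big\{\frac HK,\ 2(1+H)e^H\zeta\log\frac e\zeta\Big\},\tag{13}$$
*and $\zeta\le p(T)+\chi\sqrt{p(T)}$.*

*Proof.* The last statement follows from (5). For $l\notin T$, put $g_l=\delta(d_*-d_l)\in(0,g]$. Since $|T|\ge K$, a selected client $l\notin T$ must outrank some member of $T$. Therefore
$$l\in S\setminus T\ \Longrightarrow\ \Lambda_l>g_l.\tag{14}$$
The event on the right has probability at most $p_l\log_+(1/g_l)$. Summing over $l\notin T$ proves (11).

Let $\theta$ be the $K$-th largest random weight. A client $l\in S\setminus(S_0\cup T)$ must also outrank a member of $S_0$, so
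$$\Lambda_l>\theta-(g-g_l).\tag{15}$$
Multiplying the inequality in (14) by $1-g_l/g$, multiplying (15) by $g_l/g$, and adding gives
$$\Lambda_l/\theta>g_l/g.$$
Given $S_0$ and $\theta$, the ratio $\Lambda_l/\theta$ for $l\notin S_0$ has distribution function $x^{p_l}$ on $[0,1]$. The last event thus has conditional probability at most $p_l\log(g/g_l)$. Summing shows that $\mathbb E[\,|S\setminus(S_0\cup T)|\mid S_0,\theta]\le H$, which proves (12).

If $\theta>2g$, then (15) gives the alternative bound $-p_l\log(1-g/\theta)\le2p_lg/\theta$ on the same conditional probability. Combining the two bounds,
$$\mathbb E|S\setminus(S_0\cup T)|\le2(1+H)\,\mathbb E\min\{1,g/\theta\}.\tag{16}$$

We next bound the lower tail of $\theta$. Fix $x\ge g$, and condition on the set $A=\{k:\Lambda_k>x\}$. The event $\theta\le x$ means that $|A|\le K-1$. The conditional probability that $\Lambda_l\le g_l$ for all $l\notin A\cup T$ is at least
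$$\prod_{l\notin T}(g_l/x)^{p_l}\ge e^{-H}g/x.$$
When both events occur, (14) gives $S\setminus T\subseteq A$, so $S$ meets $T$. Since $\mathbb P(S\cap T\ne\emptyset)\le K\zeta$, we obtain $\mathbb P(\theta\le x)\le e^HK\zeta\,x/g$. Hence
$$\mathbb E\min\{1,g/\theta\}\le\int_0^1\min\Big\{1,\frac{e^HK\zeta}z\Big\}dz\le e^HK\zeta\log\frac e\zeta.\tag{17}$$

Finally, let $\nu^0$ be the normalized inclusion probabilities of $S_0$. Then
$$\mathrm{TV}(\nu,\nu^0)\le\frac{\mathbb E|S\setminus S_0|}K\le\zeta+\frac{\mathbb E|S\setminus(S_0\cup T)|}K.$$
Each successive draw picks a remaining client $k$ with probability at least $p_k$. Thus $K\nu_k^0\ge1-(1-p_k)^K\ge Kp_k(1-\beta/2)$, and so $\mathrm{TV}(\nu^0,p)\le\beta/2$. Together with (12), (16), and (17), this proves (13). □

**Remark 4.** By concavity, (3) gives $\delta\ge1/N$ as long as one client remains unheard. By (11), at most $H+\log_+(N/(d_*-d_{\min}))$ blocks then go to clients outside $T$ on average. This bound holds for every shape parameter $M$ and does not grow with $K$ when $H$ and the score range are fixed.

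### C. Comparison with the Best Safe Selection

Give each client a value $v_k\in[0,1]$, with mean $\bar v$ and variance $\sigma^2>0$ under $p$. The gain per resource block over unbiased selection is $\Gamma=\sum_k(\nu_k-p_k)v_k$. For $v_k=1-q_k$, the quantity $K\Gamma$ is the expected number of additional packets delivered per round.

**Corollary 2.** *Let $\beta=K\max_kp_k\le1$.*

1. *Suppose that $B^2\ge2$, $|T|=K<N$, and $H\le H_0$. Whenever rule (2) is $B$-safe,*
$$\Gamma\le C(H_0)\sqrt\beta\,\log(e/\beta),$$
*where the constant depends only on $H_0$.*
2. *Every $B$-safe law has $\Gamma<\sigma/\sqrt{B^2-1}$. This value is the supremum over $B$-safe laws if all the numbers*
$$\pi_k^*=Kp_k\Big(1+\frac{v_k-\bar v}{\sigma\sqrt{B^2-1}}\Big)\tag{18}$$
*lie in $[0,1]$.*

*Proof.* We have $\Gamma\le\mathrm{TV}(\nu,p)$, which is at most $\beta/2$ if $\delta=0$. For $\delta>0$, safety gives $\chi<1$, and $p(T)\le\beta$, so $\zeta\le\min\{1,2\sqrt\beta\}$. Since $z\log(e/z)$ increases on $(0,1]$, (13) proves the first statement.

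For the second, Cauchy–Schwarz gives $\Gamma\le\chi\sigma$, and Lemma 1 bounds $\chi$. For $0<a<1$, systematic sampling with $\pi=(1-a)Kp+a\pi^*$ has $\chi=a/\sqrt{B^2-1}$ and $\Gamma=a\sigma/\sqrt{B^2-1}$. Let $a\to1$. □

**Remark 5.** For fixed scores, time-sharing among mixing weights does not avoid the bound. The left side of (13) is convex in $\nu$ and the right side is concave in $\zeta$, so (13) also holds for the averaged law. When the scores change over time, our results apply to each round separately. They do not exclude convergence through cancellation between unsafe rounds.

## V. Numerical Examples

The values below are evaluations of formulas. No training experiments were performed.

### A. Final Phase with Ten Resource Blocks

Take $K=10$, the default in [1]. Nine clients have share $0.1$, and the other $N-9$ share the rest equally. Let $D$ count the selected small clients.

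As $N\to\infty$, a draw made while $j$ large clients remain picks a small client with probability $1/(j+1)$. Therefore, in the limit,
$$\mathbb P(D=i)=\frac i{10}\sum_{i\le j_1\le\dots\le j_i\le10}\frac1{j_1\cdots j_i}.$$
For $i=1,\dots,4$, these probabilities are approximately $0.29290$, $0.42707$, $0.21740$, and $0.05435$. Hence $\mathbb ED>2.057$ and $\chi^2=(\mathbb ED-1)^2/9>0.124$. This is already close to $e^{-2}\approx0.135$. For large $N$, Lemma 1 gives divergence at $B=3.02$.

### B. A Uniformly Populated Cell

Take equal shares, powers, and importance factors. Place client $k$ at a distance proportional to $\sqrt{k/N}$ from the base station. The Rayleigh model of [1] gives $v_k=1-q_k=e^{-ck/N}$ for some $c>0$, and we take $d_k=v_k$. Since $(1-e^{-x})/x$ decreases, $H$ is at most the value in (10). Thus $H<1$ for every $c$.

Let $c=2$, which puts the cell edge at the lowest signal-to-noise ratio allowed in [1]. Take $N=10^6$, $K=100$, and $B=2$. Then $\bar v\approx0.4323$, $\sigma\approx0.2419$, and (18) is feasible. Unbiased selection delivers about $43.2$ packets per round.

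| Selection rule | Additional packets per round |
|---|---|
| Rule (2) with any safe $\delta$, by (13) | fewer than $1.6$ |
| Systematic sampling close to (18) | more than $13.9$ |

As $N\to\infty$ with $K$ fixed, Corollary 2 shows that the best safe gain of rule (2) tends to zero, while the second entry remains above $13.9$.

## VI. Conclusion

We analyzed both phases of the random weight mechanism of [1], with exact local solutions and non-binding resource constraints. Among populations that admit unbiased selection, the worst-case bias of the final phase tends to $e^{-2}$, which gives the threshold $B^2=1+e^2$ for large $K$. Under the conditions of Corollary 2, the safe gain from the score vanishes as $K\max_kp_k\to0$. Prescribing the inclusion probabilities directly avoids both limitations.

We proved $\chi_K^2(1)<e^{-2}$ only for large $K$, and whether it holds for every $K$ remains open. The case of a binding energy budget is also not covered.

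## Appendix: Proof of Theorem 1

### A. Proof of (7)

Put $x_k=Kp_k/\beta\in(0,1]$ and $W=\sum_kx_k=K/\beta$. If $N=K$, then all shares are equal and $\chi^2=0$, so assume $N>K$.

The variables $X_k=-(\beta/K)\log\Lambda_k$ are independent exponentials with rates $x_k$, and $S$ consists of the $K$ smallest. Let $\tau_j$ be the $j$-th smallest, and put $\tau=\tau_K$. A superscript lists clients to be omitted, and an order statistic that does not exist is $+\infty$. Define
$$G_k(s)=1-e^{-x_ks},\qquad u(s)=\sum_kG_k(s),\qquad V=u(\tau),$$
and let $s_*$ solve $u(s_*)=K$. Since $u(s)\le Ws$, we have $s_*\ge\beta$.

*1) Reduction to two expectations.* We condition on the other clients, as in the analysis of priority sampling [15]. This gives
$$\pi_k=\mathbb EG_k(\tau_K^k)=x_k\,\mathbb E\min\{X_k,\tau_K^k\}.\tag{19}$$
Now $\min\{X_k,\tau_K^k\}\le\tau\le\tau_K^k$ and $G_k(s)\ge x_k(1-e^{-s})$. Hence every $r_k=\pi_k/(\beta x_k)$ lies between
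$$r_-=\frac{1-\mathbb Ee^{-\tau}}\beta\qquad\text{and}\qquad r_+=\frac{\mathbb E\tau}\beta.$$
The identity behind the Bhatia–Davis inequality [16] gives
$$(r_+-1)(1-r_-)-\chi^2=\sum_kp_k(r_+-r_k)(r_k-r_-)\ge0.\tag{20}$$
Both $r_+-1$ and $1-r_-$ are nonnegative because $\sum_kp_kr_k=1$.

*2) Moments of $V$.* Counting the first $j$ clients gives $j=\sum_k\mathbb EG_k(\tau_j^k)$. Apply $\tau_j\le\tau_j^k\le\tau_{j+1}$ with $j=K$ and $j=K-1$ to obtain
$$K-1\le\mathbb EV\le K.\tag{21}$$
(The lower bound is trivial for $K=1$.) Counting ordered pairs among the first $K+1$ clients gives
$$K(K+1)=\sum_{k\ne l}\mathbb E\big[G_k(\tau_K^{kl})G_l(\tau_K^{kl})\big]\ge\mathbb E[V^2-V].$$
Together with (21), this yields
$$\mathbb E(V-K)^2\le2K^2+K-(2K-1)\mathbb EV\le4K.\tag{22}$$

*3) Tail of $\tau$.* Regard $X_k$ as the first arrival of a Poisson process of rate $x_k$. If $\tau>s+t$, then each of $[0,s]$ and $(s,s+t]$ contains arrivals from fewer than $K$ processes. Thus
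$$\mathbb P(\tau>s+t)\le\mathbb P(\tau>s)\,\mathbb P(\tau>t).\tag{23}$$
A sum of independent Bernoulli variables with integer mean $K$ is at least $K$ with probability at least $1/2$ [17]. Hence $\mathbb P(\tau>s_*)\le1/2$, and (23) gives $\mathbb E\tau\le2s_*$. Also, after $j$ clients have arrived, the remaining total rate is at least $K-j$. Consequently,
$$\mathbb E\tau\le\min\{2s_*,\,1+\log K\}.\tag{24}$$

*4) Large $s_*$.* Since $u'(s)\ge Ke^{-s}$, we have $e^{-\tau}\le e^{-s_*}+(K-V)_+/K$. By (20), (22), and (24),
$$\beta^2\chi^2\le\mathbb E\tau\,\mathbb Ee^{-\tau}\le2s_*e^{-s_*}+\frac{2(1+\log K)}{\sqrt K}.\tag{25}$$
So there are $s_0$ and $K_0$, depending only on $\beta$, such that $\chi^2\le h(\beta)/2$ whenever $s_*>s_0$ and $K\ge K_0$. The right side of (25) is bounded, so the cases $K<K_0$ can be absorbed into $C_\beta$.

*5) Bounded $s_*$.* Put $y=\tau-s_*$ and $\omega=u'(s_*)\ge Ke^{-s_*}$. Integrating $-u'\le u''\le0$ from $s_*$ gives, for either sign of $y$,
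$$\omega(1-e^{-y})\le V-K\le\omega y.\tag{26}$$
Let $R=\mathbb E[y-1+e^{-y}]$. By (21) and (26), $\mathbb Ey\ge-1/\omega$ and $\mathbb Ee^{-y}\ge1$. Therefore
$$-1/\omega\le\mathbb Ey\le R,\qquad1\le\mathbb Ee^{-y}\le1+R+1/\omega.\tag{27}$$

We now bound $R$. For $-s_*\le y\le1$, we have $y-1+e^{-y}\le e^{s_*}y^2/2$. For $y>1$, we have $y-1+e^{-y}\le y$, and (23) and (24) give
$$\mathbb E[y\mathbf 1_{y>1}]\le(1+2s_*)\,\mathbb P(y>1).$$
Moreover, (26) implies $|\min\{y,1\}|\le2|V-K|/\omega$. Using (22),
$$R\le2e^{s_*}\,\mathbb E\big[(\min\{y,1\})^2\big]\le32e^{3s_*}/K.$$
Thus, uniformly for bounded $s_*$,
$$\mathbb E\tau=s_*+O(1/K),\qquad\mathbb Ee^{-\tau}=e^{-s_*}+O(1/K).\tag{28}$$
For $s_*\le s_0$, substitution in (20) gives
$$\chi^2\le\beta^{-2}(s_*-\beta)(\beta-1+e^{-s_*})+O_\beta(1/K).\tag{29}$$
Together with step 4, this proves the upper bound in (7).

*6) A matching population.* Let $s$ maximize (6), and set
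$$\alpha=\frac{s-\beta}{s-1+e^{-s}}\in(0,1).$$
Take a set $A$ of $\lfloor\alpha W\rfloor$ clients with $x_k=1$. Divide the remaining rate equally among enough clients that each has $x_k\le K^{-2}$. Then
$$u(s)=W\big[\alpha(1-e^{-s})+(1-\alpha)s\big]+O_\beta(1)=K+O_\beta(1).$$
Since $u'\ge Ke^{-s-1}$ on $[0,s+1]$, it follows that $s_*=s+O_\beta(1/K)$.

The numbers $\pi_k-\mathbb EG_k(\tau)$ are nonnegative by (19), and they sum to at most $1$ by (21). Using (28),
$$\nu(A)=\frac{\alpha(1-e^{-s})}\beta+O_\beta(1/K),\qquad p(A)=\alpha+O_\beta(1/K).$$
Inequality (5) now gives
$$\chi^2\ge\frac\alpha{1-\alpha}\Big(\frac{\beta-1+e^{-s}}\beta\Big)^2-O_\beta(1/K)=h(\beta)-O_\beta(1/K).$$
This completes the proof of (7). □

### B. Proof of (8)

Let $\beta=1$. Consider any sequence of populations, indexed by $K$, with $\chi^2\to e^{-2}$. By (7), this includes populations within $K^{-2}$ of the supremum. Step 4 above and (29) force $s_*\to2$.

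*1) Concentration.* Let $n(s)=\sum_k\mathbf 1_{X_k\le s}$. Then $\{\tau\le s\}=\{n(s)\ge K\}$, and $n(s)$ has mean $u(s)$ and variance at most $Ks$. Bernstein's inequality and $u'(s)\ge Ke^{-s}$ give
$$\mathbb P(|y|>z)\le2e^{-c_1Kz^2},\qquad0<z\le1,$$
for a constant $c_1>0$ and all large $K$. With $y\ge-s_*$ and (23), this implies $\mathbb Ey^4=O(K^{-2})$.

*2) Limiting population.* Let $\ell(x)=(1-e^{-2x})/x$, with $\ell(0)=2$. This function is continuous and strictly decreasing on $[0,1]$. Because $G_k/x_k$ is 1-Lipschitz, (19) gives
$$r_k\ge\ell(x_k)-\mathbb E|\tau-2|=\ell(x_k)-o(1),\tag{30}$$
uniformly in $k$. Also $\sum_kp_k\ell(x_k)=u(2)/K\to1$ and $\sum_kp_kr_k=1$. Hence $\sum_kp_k|r_k-\ell(x_k)|\to0$.

By (28), $r_+\to\ell(0)$ and $r_-\to\ell(1)$, so the left side of (20) tends to zero. Therefore
$$\sum_kp_k\,(\ell(0)-\ell(x_k))(\ell(x_k)-\ell(1))\to0.$$
Every weak limit of the distribution of $x_k$ under $p$ is thus supported on $\{0,1\}$. Since $\ell$ has mean $1$ under such a limit, the mass at $1$ is $e^2/(1+e^2)$. It follows that, along any sequence $s\to2$,
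$$\frac{u'(s)}K\to\omega_0=\frac2{1+e^2},\qquad\frac{\operatorname{Var}n(s)}K\to\sigma_0^2=\frac{3-e^{-2}}{1+e^2}.$$

*3) Fluctuation of the threshold.* Apply the central limit theorem for Bernoulli sums to $n(s_*+z/\sqrt K)$. It shows that $\sqrt K\,y$ converges in law to a centered normal variable of variance $\sigma_0^2/\omega_0^2$. The fourth-moment bound gives convergence of the variance and bounds the third-order Taylor remainder. Thus
$$\mathbb Ee^{-\tau}=e^{-\mathbb E\tau}\Big(1+\frac{\sigma_0^2}{2\omega_0^2K}+o(1/K)\Big).\tag{31}$$

*4) Omitting one client.* Let $Q=\sum_{l\notin S}x_l$. Given the history up to $\tau$, the gap $\tau_{K+1}-\tau$ is exponential with rate $Q$. Also, $\tau_K^k$ equals $\tau_{K+1}$ if $k\in S$ and $\tau$ otherwise. Hence
$$\mathbb Ee^{-\tau_K^k}=\mathbb Ee^{-\tau}-\mathbb E\Big[\mathbf 1_{k\in S}\frac{e^{-\tau}}{1+Q}\Big].\tag{32}$$
The process $\sum_lx_l\mathbf 1_{X_l>s}$ is monotone in $s$, with mean $u'(s)$ and variance at most $K$. Since $|u''|\le K$ and $\tau\to2$ in probability, Chebyshev's inequality gives $Q/K\to\omega_0$ in probability. So, uniformly in $k$,
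$$K\,\mathbb E\Big[\mathbf 1_{k\in S}\frac{e^{-\tau}}{1+Q}\Big]\ge\frac{\pi_ke^{-2}}{\omega_0}-o(1).\tag{33}$$

*5) Upper bound.* Fix $\epsilon\in(0,1)$. If $x_k\ge1-\epsilon$, then $\pi_k\ge(1-\epsilon)(1-e^{-2})-o(1)$, and (19) gives $1-r_k\le\mathbb Ee^{-\tau_K^k}$. If $x_k<1-\epsilon$, then (30) puts $1-r_k$ below $e^{-2}$ by a positive constant for large $K$. Combining (31)–(33) and then letting $\epsilon\to0$ gives
$$1-\min_kr_k\le e^{-\mathbb E\tau}\Big(1-\frac{c_0-o(1)}K\Big),\qquad c_0=\frac{1-e^{-2}}{\omega_0}-\frac{\sigma_0^2}{2\omega_0^2}.$$
This $c_0$ equals the constant in (8). Apply (20) with $\min_kr_k$ in place of $r_-$, and use $(t-1)e^{-t}\le e^{-2}$. This proves the upper bound in (8).

*6) Lower bound.* For the population in step 6 of part A, $\chi^2\to e^{-2}$, so the preceding steps apply. The unselected small clients ensure $Q\ge K/10$ for large $K$. By bounded convergence, (33) is then an equality up to $o(1)$. For each large client, this gives
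$$1-r_{\rm large}=\mathbb Ee^{-\tau_K^k}=e^{-\mathbb E\tau}\Big(1-\frac{c_0+o(1)}K\Big).$$
For each small client, $\mathbb E\tau-x_k\mathbb E[\tau^2]/2\le r_k\le\mathbb E\tau$, so $r_{\rm small}=\mathbb E\tau-O(K^{-2})$.

Since $r_k$ takes only two values, $\chi^2=(r_{\rm small}-1)(1-r_{\rm large})$. Finally, $\mathbb E\tau=2+O(1/K)$ by (28), and hence $(\mathbb E\tau-1)e^{-\mathbb E\tau}=e^{-2}-O(K^{-2})$. This proves the lower bound in (8). □
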